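# Precise Strong Order of the Projected Euler Scheme in Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strong order of the projected Euler scheme for diffusions reflected in a convex body. The orders known since the 1990s are $1/4$ for general convex sets and $1/2$ for polyhedra. We show that $1/4$ cannot be improved in general, even in $\mathbb R^3$ with no drift and a constant degenerate diffusion matrix. For isotropic noise, as in the projected Langevin algorithm, we raise the order to the optimal $1/2$ in every convex body, up to logarithms. The same holds for elliptic multiplicative noise when the boundary is $C^{1,1}$. The upper bounds isolate the bias created by projection and control it through firm non-expansiveness. For log-concave sampling from a warm start, the constants are polynomial in the dimension, and the number of steps for accuracy $\varepsilon$ in $W_1$ scales as $\varepsilon^{-2}$ instead of $\varepsilon^{-4}$, up to logarithms.

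---

We work with diffusions kept inside a compact convex set $K\subset\mathbb R^d$ with non-empty interior, as constructed by Tanaka (1979). We write $\mathrm P$ for the Euclidean projection onto $K$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Balls are closed. Except in Theorem 3, we translate and apply Brownian scaling so that $B(0,1)\subset K\subset B(0,R)$.

> **Definition 1.** A unit vector $\nu$ is a *normal* at $x\in K$ if $\nu\cdot(y-x)\le0$ for all $y\in K$. The *reflection* of a continuous path $w$ from $x(0)\in K$ is the unique continuous path in $K$ of the form
> $$x(t)=x(0)+w(t)-w(0)-\int_0^t\nu(s)\,dL(s),$$
> where $L$ is continuous and non-decreasing, and $\nu(s)$ is a normal at $x(s)$ for $dL$-almost every $s$.

> **Definition 2.** Let $b,\sigma$ be Lipschitz on $K$, and let $W$ be a Brownian motion independent of $X(0)\in K$. The reflected diffusion $X$ is the reflection of $w(t)=\int_0^tb(X)\,ds+\int_0^t\sigma(X)\,dW$. For $n\ge2$, $h=T/n$ and $t_k=kh$, the *projected Euler scheme* is
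> $$Y_0=X(0),\qquad Y_k=\mathrm P\big(Y_{k-1}+h\,b(Y_{k-1})+\sigma(Y_{k-1})(W(t_k)-W(t_{k-1}))\big).$$
> Its error is $\mathcal E=\max_{k\le n}|X(t_k)-Y_k|$.

By Słomiński (1994, 2001) and Pettersson (1995), $\|\mathcal E\|_p=O((h\log n)^{1/4})$. The exponent becomes $1/2$ for polyhedra, where reflection is a Lipschitz map on paths (Dupuis & Ishii, 1991). One cannot exceed $1/2$, even in dimension one (Asmussen et al., 1995). The exponent $1/4$ also appears in analyses of the projected Langevin algorithm, where $\sigma=I$ (Bubeck et al., 2018; Lamperski, 2021; Lehec, 2023), again with an improvement for polyhedra (Zheng & Lamperski, 2022). To our knowledge, the true exponent for general convex bodies was open, both for general coefficients and for $\sigma=I$. Theorems 2 and 3 show that these two questions have different answers.

The analysis of clipped SGD by Robin (2026, Lemmas A.5 and A.7) bounds the bias of a projection using the normal cone condition and the resulting firm non-expansiveness, $|\mathrm Px-\mathrm Py|^2\le(\mathrm Px-\mathrm Py)\cdot(x-y)$. The same two facts describe what becomes of a bias at later steps. Let $x\notin K$, so that $\nu=(x-\mathrm Px)/|x-\mathrm Px|$ is a normal at $\mathrm Px$. For $e\in\mathbb R^d$ and $c\ge0$, the vector $e'=\mathrm P(x+e)-\mathrm Px$ satisfies $|e'|^2\le e'\cdot e\le e'\cdot(e-c\nu)$. Hence
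$$|\mathrm P(x+e)-\mathrm Px|\le|e-c\nu|.\tag{1}$$

Each step of the scheme near the boundary creates a bias in a nearly normal direction. By (1), a later projection erases this bias, except for a fraction proportional to the angle by which the normal has turned in between. An infinitesimal form of this effect is known for reflected flows in smooth domains (Burdzy, 2009). We measure the turning as follows.

> **Definition 3.** $\omega(x,r)\in[0,2]$ is the diameter of the set of all normals at points of $\partial K\cap B(x,r)$, and is $0$ if there are none.

Step $k$ covers the time interval $[t_{k-1},t_k]$. The *blocks of level $j$* are the sets of steps $\{i2^j+1,\dots,(i+1)2^j\}\cap\{1,\dots,n\}$ for $0\le i<n/2^j$. Such a block starts at time $i2^jh$. Our first result is deterministic.

> **Theorem 1 (Pathwise error of the projection scheme).** Let $x$ be the reflection of a continuous path $w$. Let $y_0=x(0)$ and $y_k=\mathrm P(y_{k-1}+w(t_k)-w(t_{k-1}))$. Let $\delta>0$ and an integer $m\ge0$ satisfy $2^{m/2}\delta\le1/2$. Assume that during every block of level $j\le m$, the ranges of $x$ and $w$ have diameter at most $2^{j/2}\delta$. Then
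> $$\max_{k\le n}|x(t_k)-y_k|\le12R^2\delta\Big(\lceil n/2^m\rceil+4\sum_{j=1}^mS_j\Big),$$
> where $S_j=\sum_{0\le i<n/2^j}\omega\big(x(i2^jh),r_j\big)$ and $r_j=4\cdot2^{j/2}\delta$.

Write $x_k=x(t_k)$, $q_k=\int_{t_{k-1}}^{t_k}\nu\,dL$ and $\ell_k=L(t_k)-L(t_{k-1})$. Let $(y^{(k)}_i)_{i\ge k}$ be the scheme restarted from $y^{(k)}_k=x_k$, and set $D_{k,i}=|y_i^{(k-1)}-y_i^{(k)}|$. This is what remains at step $i$ of the bias created at step $k$. Since $y_k^{(k-1)}=\mathrm P(x_k+q_k)$ and $\mathrm P$ is non-expansive, $D_{k,i}$ is non-increasing in $i$ and
$$D_{k,i}\le|q_k|\le\min(\ell_k,2\delta).$$

Let $\tau(k)$ be the first $i\in(k,n]$ with $x_k+w(t_i)-w(t_k)\notin K$, or $+\infty$ if there is none. We use two facts about this index.

- **Lemma A.1:** if $k$ and $\tau(k)$ lie in a block of level $j\le m$ starting at time $s$, then $D_{k,\tau(k)}\le4\,\omega(x(s),r_j)\,\ell_k$.
- **Lemma A.2:** if $k\le l<\tau(k)$ and $k,l$ lie in one block of level $m$, then $\ell_k+\dots+\ell_l\le12R^2\delta$.

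*Proof.* Fix $N\le n$. The usual telescoping over restart times gives $|x_N-y_N|\le\sum_{k=1}^ND_{k,N}$. Call $k$ *erased* if $\tau(k)\le N$ and $k,\tau(k)$ lie in one block of level $m$.

Assign each erased $k$ to the block of lowest level containing both $k$ and $\tau(k)$. Then $k$ lies in the first half of that block and $\tau(k)$ in the second half. Fix a block of level $j$ starting at time $s$. Apply Lemma A.2 to the smallest $k$ assigned to it, with $l$ the last step of the first half. This shows that the $\ell_k$ assigned to the block sum to at most $12R^2\delta$. By Lemma A.1, the corresponding $D_{k,N}$ sum to at most $48R^2\delta\,\omega(x(s),r_j)$.

Now fix a block of level $m$, and let $l$ be its last step not exceeding $N$. Any $k\le l$ in this block that is not erased has $\tau(k)>l$. By Lemma A.2, applied to the smallest such $k$, these indices contribute at most $12R^2\delta$. Summing over all blocks gives the result. $\square$

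It remains to bound the sums $S_j$ along a diffusion. In a convex body, $\omega(\cdot,r)$ has average $O(r^2)$ however irregular the boundary is, and $S_j$ has about $r_j^{-2}$ terms. Each level therefore contributes only logarithms, provided the diffusion does not favour the corners.

> **Theorem 2 (Strong order 1/2).** Assume one of the following:
>
> (i) $\sigma=I$, and $K$ is any convex body;
>
> (ii) $\sigma\sigma^\top\succeq c_0I$ for some $c_0>0$, and $\partial K$ is $C^{1,1}$.
>
> Then for every $p\ge1$ there is $C=C(K,b,\sigma,T,p)$ such that, for every initial law and every $n\ge2$,
> $$\|\mathcal E\|_p\le C\sqrt h\,(\log n)^{7/2}.$$

Let $\tilde Y$ be the scheme of Theorem 1 driven by the path $w$ of Definition 2, and set $\tilde{\mathcal E}=\max_k|X(t_k)-\tilde Y_k|$. Let $A=1+\sup|b|+\sup\|\sigma\|_{F}$. Take $\delta=a\sqrt h$ with $a\ge1$, and let $\mathcal G$ be the event that the diameter assumption of Theorem 1 holds. We use three estimates.

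- **Lemma A.3:** under (i) or (ii), $\|S_j\mathbf 1_{\mathcal G}\|_p\le Ca^2\log n$ for $j\le m$.
- **Lemma A.5:** on an interval of length at most $u\le1$, the diameters of the ranges of $X$ and $w$ have $L^q$ norm at most $C_1A\sqrt{qu}$ for all $q\ge2$, with $C_1$ universal.
- **Lemma A.6:** for $p\ge4$ and $h\le1$, $\|\mathcal E\|_p\le C(\|\tilde{\mathcal E}\|_p+\sqrt h)$.

*Proof.* Take $a=C_2A\sqrt{p\log n}$ with $C_2$ a large universal constant. If $\delta>1/2$, the bound $\mathcal E\le2R$ suffices. Otherwise let $m$ be the largest integer with $2^{m/2}\delta\le1/2$. Then $2^mh\le1$ and $n/2^m\le8a^2T$.

There are at most $2n$ distinct blocks. Lemma A.5 with $q=(p+3)\log n$ and Markov's inequality give $\mathbb P(\mathcal G^c)\le4ne^{-q}\le n^{-p}$. Hence Theorem 1 yields
$$\|\tilde{\mathcal E}\|_p\le12R^2a\sqrt h\Big(1+8a^2T+4\sum_{j=1}^m\|S_j\mathbf 1_{\mathcal G}\|_p\Big)+\frac{2R}n.\tag{2}$$
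Since $m\le\log_2(1/h)$, Lemma A.3 bounds the right side by $C\sqrt h(\log n)^{7/2}$. It is enough to treat $p\ge4$, so Lemma A.6 concludes. $\square$

The exponent $1/2$ is attained. For Brownian motion in $[-1,1]$ started at $1$, the error after one step is $\max_{[0,h]}W-W(h)_+$ unless the other endpoint is reached, and this is of order $\sqrt h$.

Some assumption on the noise is necessary. In the next example, strongly correlated noise sends the process to a corner very often. The corner is cut by a face narrower than $\sqrt h$, which pushes the scheme much more than it pushes the diffusion. The difference accumulates in a coordinate that has no noise.

> **Theorem 3 (The general order is 1/4).** Let
> $$K=\{(u,v,z)\in\mathbb R^3:\ 0\le u,v\le3,\ u+v\ge z^2\},\qquad b=0,\qquad T=1.$$
> There is an initial law with the following property. For every $\varepsilon>0$ there is a constant matrix $\sigma$ such that $\mathbb E[\mathcal E]\ge h^{1/4+\varepsilon}$ for all large $n$.

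The driving path is $(W^1,W^2,0)$, where $W^1,W^2$ are standard Brownian motions with correlation $\varrho\in(0,1)$. We use the classical tail estimate for the exit time of planar Brownian motion from a wedge (Spitzer, 1958; Bañuelos & Smits, 1997). Up to constants depending on $\varrho$,
$$\mathbb P\Big(\max_{[0,t]}W^1\le r,\ \max_{[0,t]}W^2\le r\Big)\asymp\min(1,r^2/t)^{\kappa},\qquad\kappa=\frac{\pi}{2\arccos(-\varrho)}\in\Big(\frac12,1\Big).\tag{3}$$

*Proof.* Choose $\varrho$ so close to $1$ that $\kappa-1/2<\varepsilon/2$. Start from $(s,s,\sqrt s)$, where $s=4^{-j}$ with probability $1/(j(j+1))$ for $j\ge1$. In this proof, $\lesssim$ and $\gtrsim$ hide constants and powers of $\log n$, and *negligible* means smaller than every power of $h$. We condition on the value $s\in(h^{1/2+\varepsilon}/4,\,h^{1/2+\varepsilon}]$, which has probability $\gtrsim1$.

We first drop the constraints $u,v\le3$, and restore them at the end. The normal cones are then generated by the active vectors among $(-1,0,0)$, $(0,-1,0)$ and $(-1,-1,2z)$.

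*The diffusion.* There are non-decreasing processes $L^1,L^2,L^3$, starting at $0$ and each increasing only when its constraint is active, such that
$$du=dW^1+dL^1+dL^3,\qquad dv=dW^2+dL^2+dL^3,\qquad z(t)=\sqrt s\,e^{-2L^3(t)}.$$
In particular $z^2\le s$, so $L^3$ increases only when $u,v\le s$. Also $u(t)\ge W^1(t)-\min_{[0,t]}W^1$, and likewise for $v$. Time reversal and (3) give
$$\mathbb P(u(t)\le r,\ v(t)\le r)\lesssim(r^2/t)^\kappa.$$

Cut $[0,1]$ into intervals of length $s^2$. Outside an event of negligible probability, $W^1$ and $W^2$ oscillate by at most $s\log n$ on each of them. Suppose $L^3$ increases on one such interval $[t,t+s^2]$, and let $t'$ be its last time of increase there. Then
$$u(t)+L^3(t')-L^3(t)\le u(t')+s\log n\le2s\log n,$$
and the same holds for $v$. So the increase is at most $2s\log n$, and it requires $u(t),v(t)\le2s\log n$. Since $1-e^{-2L^3}\le\min(1,2L^3)$, we obtain
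$$\mathbb E\big[1-z(1)/\sqrt s\big]\lesssim s\Big(1+\sum_{i=1}^{s^{-2}}i^{-\kappa}\Big)\lesssim s^{2\kappa-1}.\tag{4}$$

*The scheme.* The optimality conditions for the projection give multipliers $\lambda^1_k,\lambda^2_k,\lambda^3_k\ge0$, each zero unless its constraint is active at $Y_k=(u_k,v_k,z_k)$, such that
$$u_k=u_{k-1}+W^1(t_k)-W^1(t_{k-1})+\lambda_k^1+\lambda_k^3,\qquad z_k=\frac{z_{k-1}}{1+2\lambda_k^3},$$
and similarly for $v_k$. Thus $0<z_k\le\sqrt s$, and $\lambda_i^1+\lambda_i^3>0$ implies $u_i\le s$. Taking the last such $i<k$, or $i=0$ if there is none, gives
$$u_k\le s+\max_{0\le i<k}\big(W^1(t_k)-W^1(t_i)\big)+\lambda_k^1+\lambda_k^3.\tag{5}$$

Let $E_k$ be the event that both $W^1(t_k)-W^1(t_i)$ and $W^2(t_k)-W^2(t_i)$ are at most $-\sqrt h$ for all $i<k$. Since $z_k>0$, one of $u_k,v_k$ is positive, and the corresponding multiplier $\lambda^1_k$ or $\lambda^2_k$ vanishes. On $E_k$, inequality (5) or its analogue for $v$ therefore gives $\lambda_k^3\ge\sqrt h-s\ge\sqrt h/2$ for large $n$.

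The event $E_k$ occurs if both increments over step $k$ are at most $-2\sqrt h$, and both reversed paths $W^j(t_{k-1})-W^j(t_{k-1}-\cdot)$ stay below $\sqrt h$. These two conditions are independent, so (3) gives $\mathbb P(E_k)\gtrsim k^{-\kappa}$. With $k_*=\lfloor n/\log^2n\rfloor$ and $N=\sum_{k\le k_*}\mathbf 1_{E_k}$, we get $\mathbb E[\sqrt h\,N]\gtrsim h^{\kappa-1/2}$.

Let $\mathcal A$ be the event that $|W^1|,|W^2|\le1$ on $[0,t_{k_*}]$. Its complement has negligible probability. Each occurrence of $E_k$ lowers the running minimum of $W^1$ on the grid by at least $\sqrt h$, so $\sqrt h\,N\le1$ on $\mathcal A$. Since $z_{k_*}\le\sqrt s/(1+\sqrt h\,N)$,
$$\mathbb E\big[(1-z_{k_*}/\sqrt s)\mathbf 1_{\mathcal A}\big]\ge\tfrac12\,\mathbb E\big[\sqrt h\,N\mathbf 1_{\mathcal A}\big]\gtrsim h^{\kappa-1/2}.\tag{6}$$

*Comparison.* In both processes, a push on $u$ or $v$ leaves that coordinate at most $s$. On $\mathcal A$ they therefore stay below $s+2<3$ until time $t_{k_*}$, so both processes coincide with their versions in $K$ until then. The bound (4) is smaller than (6) by a factor $h^{\varepsilon(2\kappa-1)}$. As $z(\cdot)$ is non-increasing,
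$$\mathbb E[\mathcal E]\ge\mathbb E\big[(z(t_{k_*})-z_{k_*})\mathbf 1_{\mathcal A}\big]\gtrsim\sqrt s\,h^{\kappa-1/2}\gtrsim h^{1/4+\varepsilon/2+\kappa-1/2}.$$
The last exponent is less than $1/4+\varepsilon$, and removing the conditioning on $s$ costs only logarithms. $\square$

A single equation has order exactly $1/4$. Work in $K\times[0,1]$ with a frozen fourth coordinate $\theta$, which takes each value $1/i$ with positive probability, independently of $s$. Take $W^2=\cos\theta\,W^1+\sin\theta\,W'$ with $W'$ independent of $W^1$. The coefficients are smooth, and Theorem 3 together with the classical upper bound gives $\mathbb E[\mathcal E]=h^{1/4+o(1)}$.

The constant in Theorem 2(i) depends on $K$ through a heat kernel bound. For sampling, stationarity can replace that bound and gives explicit constants.

> **Theorem 4 (Projected Langevin algorithm).** Let $U$ be $C^2$ with $0\preceq\nabla^2U\preceq\beta I$ and $|\nabla U|\le G$ on $K$. Let $b=-\frac12\nabla U$, $\sigma=I$, and let $\pi\propto e^{-U}\mathbf 1_K$ be the stationary density. Suppose $X(0)$ has density at most $M\pi$, $T\ge1$ and $h\beta\le1$. With $D=2d+GR$ and $C$ universal,
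> $$\mathbb E[\mathcal E]\le CM(1+\beta T)\,T\,R^3D^7\sqrt h\,(\log n)^{5/2}.$$

*Proof.* At the cost of the factor $M$, assume $X(0)\sim\pi$. For $y\in K$ and $s\in[1-1/D,1]$ we have $\pi(y)\le e\,\pi(sy)$.

If $|z|=t<1$, then $\pi(y+z)\ge e^{-Gt}\pi(y)$ for $y\in(1-t)K$, and this set has mass at least $(1-t)^de^{-GRt}$. Hence $\int|\pi(y+z)-\pi(y)|\,dy\le4D|z|$ for all $z$. Lemma A.4 now gives $\int\omega(y,r)\pi(y)\,dy\le CRD^4r^2$, so $\mathbb E[S_j]\le2+CRD^4a^2T$.

Since $A\le D$, inequality (2) with $p=1$ yields $\mathbb E[\tilde{\mathcal E}]\le CTR^3D^7\sqrt h(\log n)^{5/2}$. The case $\delta>1/2$ is trivial as before. Finally, $y\mapsto y+hb(y)$ is non-expansive on $K$, so
$$|Y_k-\tilde Y_k|\le|Y_{k-1}-\tilde Y_{k-1}|+\beta\int_{t_{k-1}}^{t_k}|X(s)-\tilde Y_{k-1}|\,ds.$$
Summing over $k$ and using Lemma A.5 gives the result. $\square$

The Poincaré constant of $\pi$ is $O(R^2)$, by the log-concave form of the inequality of Payne & Weinberger (1960). So $T=O(R^2\log(2MR/\varepsilon))$ brings the law of $X(T)$ within $\varepsilon/2$ of $\pi$ in $W_1$. By Theorem 4, the scheme reaches accuracy $\varepsilon$ in $\mathrm{poly}(d,R,G,\beta,M)\,\varepsilon^{-2}$ steps, up to logarithms. The gain is in the exponent of $\varepsilon$: the $\varepsilon^{-4}$ bound of Lehec (2023) holds in $W_2$ and has smaller powers of $d$.

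**Conclusion.** Over all convex bodies, the projected Euler scheme has strong order exactly $1/4$ for Lipschitz coefficients and exactly $1/2$ for isotropic noise. We did not optimize the logarithms or the powers of the dimension. Our results do not determine the order for uniformly elliptic anisotropic noise in a body that is neither smooth nor polyhedral.

## A Appendix: Deferred proofs

Lemmas A.1 and A.2 use the notation and assumptions of Theorem 1. The other lemmas use the notation introduced after Theorem 2. We write $g(y)=\inf\{t>0:y\in tK\}$ for the gauge of $K$. It is convex, positively homogeneous and $1$-Lipschitz.

**Lemma A.1.** *If $k$ and $\tau=\tau(k)$ lie in a block of level $j\le m$ starting at time $s$, then $D_{k,\tau}\le4\omega\ell_k$, where $\omega=\omega(x(s),r_j)$.*

*Proof.* Since $D_{k,\tau}\le\ell_k$, we may assume $\omega\le1$. Put $\rho=2^{j/2}\delta$. During step $k$, the path $x$ is within $\rho$ of $x(s)$. For $k\le i\le\tau$, the point $y_i^{(k)}=\mathrm P(x_k+w(t_i)-w(t_k))$ is within $2\rho$ of $x(s)$, and $y_i^{(k-1)}$ is within $2\rho+2\delta\le r_j$. So any two normals appearing below differ by at most $\omega$, and have inner product at least $1-\omega^2/2$.

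For $k\le i<\tau$, let $\lambda_i\mu_i$ be the vector subtracted by the projection that defines $y_i^{(k-1)}$. Here $\lambda_i\ge0$, and $\mu_i$ is a normal at $y_i^{(k-1)}$ when $\lambda_i>0$. Projection does not move the path $y^{(k)}$ before step $\tau$, so
$$e:=y_{\tau-1}^{(k-1)}-y_{\tau-1}^{(k)}=q_k-\sum_{k\le i<\tau}\lambda_i\mu_i.$$

Let $\lambda=\sum_i\lambda_i$. If $\lambda>0$, take the last $i$ with $\lambda_i>0$. Then $e=y_i^{(k-1)}-y_i^{(k)}$, so the normal cone condition gives
$$0\le\mu_i\cdot e\le\ell_k-(1-\omega^2/2)\lambda.$$
In all cases, therefore, $\lambda\le(1+\omega^2)\ell_k$.

At step $\tau$, the two paths project points $x'+e$ and $x'$ with $x'\notin K$. Let $\nu$ be the normal associated with $x'$ in (1), and take $c=(\ell_k-\lambda)_+$. Then
$$D_{k,\tau}\le|e-c\nu|\le\omega(\ell_k+\lambda)+(\lambda-\ell_k)_+\le3\omega\ell_k+\omega^2\ell_k\le4\omega\ell_k.\qquad\square$$

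**Lemma A.2.** *If $k\le l<\tau(k)$ and $k,l$ lie in one block of level $m$, then $\ell_k+\dots+\ell_l\le12R^2\delta$.*

*Proof.* Since $B(0,1)\subset K$, we have $\nu(s)\cdot x(s)\ge1$. During the block $|x(s)-x_k|\le1/2$, so $\nu(s)\cdot x_k\ge1/2$. On any subinterval of the block it follows that
$$\int dL\le2R\,\Big|\int\nu\,dL\Big|.\tag{7}$$
In particular $\ell_k\le2R|q_k|\le4R\delta$.

For $s\in[t_k,t_l]$, put $\Lambda(s)=\int_{t_k}^s\nu\,dL$, and let $t_i$ be the last grid time not exceeding $s$. Since $k\le i<\tau(k)$, the point
$$x_k+w(t_i)-w(t_k)=x(s)+\Lambda(s)+w(t_i)-w(s)$$
belongs to $K$. Hence $\nu(s)\cdot\Lambda(s)\le\delta$ for $dL$-almost every such $s$. With $\lambda=L(t_l)-L(t_k)$, this gives
$$|\Lambda(t_l)|^2=2\int_{t_k}^{t_l}\Lambda\cdot\nu\,dL\le2\delta\lambda.$$
By (7), $\lambda^2\le8R^2\delta\lambda$. Thus $\ell_k+\lambda\le4R\delta+8R^2\delta\le12R^2\delta$. $\square$

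**Lemma A.3.** *Under (i) or (ii) of Theorem 2, $\|S_j\mathbf 1_{\mathcal G}\|_p\le Ca^2\log n$ for $j\le m$.*

*Proof.* We use Kac's moment bound. Let $S$ be a sum or time integral of non-negative adapted terms. Suppose that at every time the remaining part, including the current term, has conditional expectation at most $H$. Then $\mathbb E[S^q]\le q!\,H^q$ for integers $q\ge1$, by ordering the $q$ times and conditioning successively. Note also that $r_j^2=16a^2\,2^jh$.

*Case (i).* By Girsanov's theorem, $w$ is a Brownian motion under an equivalent measure, and the densities have bounded moments of every order. By Cauchy–Schwarz, it suffices to bound all moments of $S_j$ when $b=0$.

Reflected Brownian motion in a bounded Lipschitz domain has a transition density satisfying, for $0<t\le T$,
$$p_t(x,y)\le\phi(y):=C_3t^{-d/2}e^{-|y-x|^2/(C_3t)}$$
(Davies, 1989, Theorem 3.2.9; Bass & Hsu, 1991). Take $\eta=\sqrt{t/T}/(2d)$. For $y\in K$ and $s\in[1-\eta,1]$ we have $|sy-x|^2\le2|y-x|^2+2\eta^2R^2$. Hence $\phi(y)\le\psi(sy)$ with $\psi(z)=Ct^{-d/2}e^{-|z-x|^2/(2C_3t)}$.

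Since $\int|\nabla\psi|\le C/\sqrt t$, Lemma A.4 gives $\mathbb E[\omega(X(t),r)]\le Cr^2/t$ from any starting point. By the Markov property, Kac's bound applies to $S_j$ with $H=2+Ca^2\sum_{i=1}^n1/i$.

*Case (ii).* The normal is Lipschitz, so $\omega(y,r)\le Cr$. On $\mathcal G$, if the term of $S_j$ for some block is non-zero, then $g(X)\ge1-2r_j$ throughout that block. Treating the last block separately,
$$S_j\mathbf 1_{\mathcal G}\le2+\frac{Cr_j}{2^jh}\,J(r_j),\qquad J(r)=\int_0^T\mathbf 1\{g(X(t))\ge1-2r\}\,dt.$$
By the Markov property and Kac's bound, it suffices to prove $\mathbb E[J(r)]\le Cr$ from any starting point. We may assume $r\le1/8$.

Itô's formula for $|X|^2$ and the bound $\nu\cdot X\ge1$ give $\mathbb E[L(T)-L(0)]\le C$. Let $\bar g$ be a mollification of $g$ at radius $r$. It is smooth, convex and $1$-Lipschitz, with $|\bar g-g|\le r$. On $K\cap\{g\ge1-2r\}$ we have $\bar g\in[1-3r,1+r]$, and convexity gives
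$$|\nabla\bar g(y)|\ge\frac{\bar g(y)-\bar g(0)}R\ge\frac1{2R}.$$

Choose a convex $C^2$ function $\chi$ with $0\le\chi'\le5$ and $\chi''=1/r$ on $[1-3r,1+r]$. In Itô's formula for $\chi(\bar g(X))$, the term containing $\nabla^2\bar g$ is non-negative. Therefore
$$\frac{c_0}{8R^2r}\,\mathbb E[J(r)]\le10R+5AT+5\,\mathbb E[L(T)-L(0)]\le C.\qquad\square$$

**Lemma A.4.** *Let $0<\eta\le1/(2d)$, and let $\phi,\psi\ge0$ be integrable. Assume $\phi(y)\le\psi(sy)$ for $y\in K$ and $s\in[1-\eta,1]$, and $\int|\psi(y+z)-\psi(y)|\,dy\le V|z|$ for all $z$. Then*
$$\int_K\omega(y,r)\phi(y)\,dy\le16Rd^2Vr^2/\eta.$$

One factor $r$ comes from the thickness of the boundary layer, and the other from convexity.

*Proof.* Let $\rho=2r\sqrt d$, let $e_1,\dots,e_d$ be the standard basis, and set
$$\Delta(z)=\sum_{i=1}^d\big(g(z+\rho e_i)+g(z-\rho e_i)-2g(z)\big).$$
Subtract from $g$ a supporting affine function at $z$. The result is convex and non-negative. It is at most $\Delta(z)$ on the convex hull of the points $z\pm\rho e_i$, which contains $B(z,2r)$. Its subgradients on $B(z,r)$ thus have norm at most $\Delta(z)/r$. So any two subgradients of $g$ on $B(z,r)$ differ by at most $2\Delta(z)/r$.

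If $\nu$ is a normal at $x\in\partial K$, then $\nu/(\nu\cdot x)$ has norm at least $1/R$ and is a subgradient of $g$ at $sx$ for every $s>0$. On vectors of norm at least $1/R$, normalization is $R$ times the projection onto $B(0,1/R)$, so it is $R$-Lipschitz. Hence for $y\in K$ and $0<s\le1$,
$$\omega(y,r)\le\frac{2R}r\,\Delta(sy)\,\mathbf 1\{1-r\le g(y)\le1\}.$$

Multiply by $\phi(y)\le\psi(sy)$, integrate with the substitution $z=sy$, and average over $s\in[1-\eta,1]$. The Jacobian $s^{-d}$ is at most $2$. For fixed $z$, the indicator restricts $s$ to $[g(z),g(z)+r]$. Therefore
$$\int_K\omega(y,r)\phi(y)\,dy\le\frac{4R}\eta\int\Delta(z)\psi(z)\,dz.$$
Finally, a translation of variables gives
$$\int\Delta\,\psi=\sum_{i=1}^d\int\big(g(z+\rho e_i)-g(z)\big)\big(\psi(z)-\psi(z+\rho e_i)\big)\,dz\le d\rho^2V=4d^2r^2V.\qquad\square$$

The last two lemmas are standard. We include them for completeness.

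**Lemma A.5.** *On an interval of length at most $u\le1$, the diameters of the ranges of $X$ and $w$ have $L^q$ norm at most $C_1A\sqrt{qu}$ for $q\ge2$, with $C_1$ universal.*

*Proof.* Let $s$ be the left endpoint, and let $Z$ be the supremum of $|X(t)-X(s)|$ over the interval. In Itô's formula for $|X(t)-X(s)|^2$, the reflection term is non-positive. The Burkholder–Davis–Gundy inequality for continuous real martingales has constant $O(\sqrt q)$. Hence
$$\|Z\|_q^2\le\|Z^2\|_q\le\big(2Au+CA\sqrt{qu}\big)\|Z\|_q+A^2u.$$
Solving this quadratic inequality bounds $\|Z\|_q$, and the diameter is at most $2Z$. The proof for $w$ is the same, without the reflection term. $\square$

**Lemma A.6.** *For $p\ge4$ and $h\le1$, $\|\mathcal E\|_p\le C\gamma$, where $\gamma=\|\tilde{\mathcal E}\|_p+\sqrt h$.*

*Proof.* Let $e_k=Y_k-\tilde Y_k$ and $F_k=\|\max_{i\le k}|e_i|\|_p$. By non-expansiveness, $|e_k|^2\le\sum_{i=1}^k(2e_{i-1}\cdot\zeta_i+|\zeta_i|^2)$, where
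$$\zeta_i=\int_{t_{i-1}}^{t_i}\big(b(Y_{i-1})-b(X(s))\big)\,ds+\int_{t_{i-1}}^{t_i}\big(\sigma(Y_{i-1})-\sigma(X(s))\big)\,dW(s).$$
During step $i$, Lemma A.5 gives $\|Y_{i-1}-X(s)\|_p\le F_{i-1}+C\gamma$. Put $H_k=h\sum_{i<k}(F_i^2+\gamma^2)$. Take the maximum over steps and then the $L^{p/2}$ norm. The Burkholder–Davis–Gundy, Minkowski and Hölder inequalities give
$$F_k^2\le CH_k+CF_k\sqrt{H_k}.$$
Hence $F_k^2\le CH_k$, and the discrete Grönwall lemma yields $F_n\le C\gamma$. The result follows from $\mathcal E\le\tilde{\mathcal E}+\max_k|e_k|$. $\square$
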